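# AN EXACT CONDITION FOR GLOBAL MODEL APPROXIMATION WITH INDEPENDENT OR HIDDEN MARKOV DATA

Claude

*Autonomous unpublished manuscript*

**Keywords:** Parameter estimation, recursive algorithms, model approximation, exponential family, hidden Markov model.

## Abstract

A model can be made recursively estimable by projecting it onto an exponential family. For independent data, Kulhavý gave a covariance condition sufficient for the projection not to overstate the relative entropy. We give a necessary and sufficient condition for an estimator to arise from such a projection, allowing the approximating family to generate data in blocks. The condition is one convex inequality for each ordered pair of parameter values, with a tangency requirement in case of equality. It holds for finite alphabets, finite parameter sets, and stationary irreducible finite-state hidden Markov models in which every string has positive probability. In this setting a valid approximation always exists, and the best attainable rates of estimation are given by a convex program. Blocks are needed in general, and the gain over the covariance condition can be arbitrarily large.

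## 1 Introduction

A recursive estimator stores a statistic of fixed dimension in place of the data. The posterior distribution given that statistic is usually too expensive to compute. Kulhavý [1] proposed to replace each sampling distribution, before estimation starts, by a member of an exponential family that gives the statistic the same mean. He required that the approximate relative entropy never exceed the ideal one. We call such an approximation *conservative*.

His main result [1, Theorem 2] concerns independent data. It says that the approximation is conservative if, at every mean value, the covariance of the statistic in the approximating family dominates its covariance under every exponentially tilted sampling distribution. Grünwald et al. [2, Theorem 1] proved, under conditions on the parameter domains, that this covariance condition is equivalent to the relative entropy inequality for all tilts of a distribution. Testing when the condition fails is studied in [3].

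These results do not say whether a suitable family exists or how good the best one is. The covariance condition can be impossible to meet on four symbols (Section 7.1), and very costly on three (Section 7.2). The case of dependent data is also left for further study in [1].

This paper determines all estimators that a conservative approximation can produce, for the finite hidden Markov models of Section 2. We enlarge the scheme of [1] by letting the origin of the family act on blocks of $L$ symbols. The stored statistic and the cost of the recursion do not depend on $L$. Theorem 1 gives the exact condition. For independent data and single-symbol statistics, Theorem 2 shows that $L=1$ suffices for all models only when the possible means form a simplex. In the same setting, Theorem 3 treats compact parameter sets on which the model is continuous and identified by the mean, up to an arbitrarily small error.

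The pairwise inequality that we use is not itself new. For independent data it is the *central condition* of [4], applied to a loss affine in the statistic. It can be enforced by a small learning rate [5], and similar inequalities define the affine detectors of [6]. Our contribution is the converse construction, which turns these finitely many inequalities into an exponential family that is conservative at every value of the statistic. In form, the result resembles the interpolation theorems for convex functions in [7, 8]. Here the interpolant must be a log-partition function on a given alphabet with a given statistic. Prescribed convex functions are realized as pressure functions in [9], but there the alphabet and the potentials are chosen freely.

## 2 Model and Data Compression

Let the data $X_i$ take values in a finite set $\mathcal X$. For each $\theta\in\mathcal T$, suppose that $X_i$ is a function of $Y_i$, where $(Y_i)$ is a stationary irreducible Markov chain with finitely many states. Write $S_\theta(x)$ for the probability of a finite string $x$, and assume that it is always positive. Independent data and Markov chains of any finite order with positive probabilities are special cases. The set $\mathcal T$ is finite except in Section 6.2.

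Fix $r\ge0$ and $h:\mathcal X^{r+1}\to\mathbb R^n$. The stored statistic is

$$T_k=\frac{H_k}{k},\qquad H_k=\sum_{i=1}^k h(X_{i-r},\dots,X_i).\tag{1}$$

For $s\in\mathcal X^r$ and a string $y$, let $H(s,y)$ be the sum of $h$ over all windows of length $r+1$ in $sy$. When $r=0$, the only $s$ is the empty string.

Let $M$ be the set of means of $h$ under all stationary processes on $\mathcal X$. The distribution of a window of a stationary process is a circulation on the graph with vertex set $\mathcal X^r$, and so decomposes into cycles. Hence $M$ is a polytope spanned by averages of $h$ along periodic sequences. We assume that $M$ has nonempty interior, so that $h$ has no redundant components. The mean $m_\theta=\mathrm E_\theta T_k$ is interior to $M$, because every window has positive probability.

**Lemma 1:** There is $c\ge1$ such that

$$S_\theta(xy)\le c\,S_\theta(x)S_\theta(y)\tag{2}$$

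for all $\theta$ and all strings $x,y$. For each $\theta$ there is an analytic, strictly convex, Lipschitz function $\Lambda_\theta$ with $\Lambda_\theta(0)=0$ and $\nabla\Lambda_\theta(0)=m_\theta$ such that, for fixed $\xi\in\mathbb R^n$ and $s\in\mathcal X^r$,

$$\mathrm E_\theta e^{\xi'H_k}=e^{k\Lambda_\theta(\xi)+O(1)},\qquad \sum_{y\in\mathcal X^k}S_\theta(y)e^{\xi'H(s,y)}=e^{k\Lambda_\theta(\xi)+O(1)}.\tag{3}$$

*Proof:* Condition on the hidden state at the first symbol of $y$. This gives (2), with $1/c$ the smallest stationary probability of a hidden state.

The windows $(Y_{i-r},\dots,Y_i)$ of positive probability form an irreducible chain. Multiply each column of its transition matrix by the corresponding value of $e^{\xi'h}$, and let $e^{\Lambda_\theta(\xi)}$ be the Perron root. This root is simple, hence analytic in $\xi$. Its positive eigenvector gives the first formula in (3). The second follows because changing $s$ changes $H(s,y)$ by a bounded amount.

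By (3), $\Lambda_\theta$ is convex and Lipschitz. Jensen's inequality gives $\Lambda_\theta(\xi)\ge\xi'm_\theta$, which identifies the gradient at zero. There is $p>0$ such that every string of length $k$ has probability at least $p^k$. Therefore

$$\Lambda_\theta(\xi)\ge\max_{u\in M}\xi'u+\log p.\tag{4}$$

An analytic function that is affine on a segment is affine on the whole line through it. This is excluded by (4), since $M$ has interior points. ∎

The *ideal relative entropy* is

$$I_\theta(u)=\sup_\xi\,[\xi'u-\Lambda_\theta(\xi)].\tag{5}$$

It is the large deviation rate of $T_k$ [10, Section 3.1]. For independent data and $r=0$, it is the minimum of $D(R\|S_\theta)$ over distributions $R$ with $\sum_xR(x)h(x)=u$, as in [1].

## 3 Global Approximation by Blocks

### 3.1 The Approximating Family

An *origin* of block length $L$ is a positive function $O(s,y)$ of $s\in\mathcal X^r$ and $y\in\mathcal X^L$. Let $e(s,y)$ denote the last $r$ symbols of $sy$, and define the irreducible matrix

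$$A_\lambda(s,t)=\sum_{y:\,e(s,y)=t}O(s,y)\,e^{\lambda'H(s,y)}.\tag{6}$$

Let $e^{L\psi(\lambda)}$ be its Perron root and $\varphi_\lambda$ a positive right eigenvector. The approximating process draws each block, given the preceding $r$ symbols, from

$$W_\lambda(y\,|\,s)=O(s,y)\,e^{\lambda'H(s,y)-L\psi(\lambda)}\,\frac{\varphi_\lambda(e(s,y))}{\varphi_\lambda(s)}.\tag{7}$$

This is the usual exponential family of Markov kernels [11, 12], applied to blocks. For $r=0$ the blocks are independent, and $r=0$, $L=1$ gives the family of [1]. We do not normalize $O$, since a constant factor only adds a constant to $\psi$.

### 3.2 Projection and Estimation

For the process (7), the role of $\Lambda_\theta(\xi)$ is played by $\psi(\lambda+\xi)-\psi(\lambda)$, and the long-run mean of $h$ is $\nabla\psi(\lambda)$. As in Lemma 1, $\psi$ is analytic, strictly convex and satisfies a bound of the form (4). Thus $\psi(\lambda)-\lambda'm_\theta$ has a unique minimizer. The projection $\hat S_\theta=W_{\lambda_\theta}$ is defined by

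$$\nabla\psi(\lambda_\theta)=m_\theta,\qquad b_\theta=\psi(\lambda_\theta).\tag{8}$$

We call any collection $(\lambda_\theta,b_\theta)_{\theta\in\mathcal T}$ a *table*, and (8) the table of $O$. Given a positive prior $P$, a table defines the estimator

$$\hat P_k(\theta)\propto P(\theta)\,e^{k\,a_\theta(T_k)},\qquad a_\theta(u)=\lambda_\theta'u-b_\theta.\tag{9}$$

When $L$ divides $k$, this is the posterior of the approximate model given the initial $r$ symbols, up to a bounded ratio of eigenvector entries. It is the exact posterior if every $\varphi_{\lambda_\theta}$ is constant.

### 3.3 Approximate Relative Entropy

Applying (5) to $\hat S_\theta$ gives

$$\hat I_\theta(u)=\sup_\xi\,[\xi'u-\psi(\lambda_\theta+\xi)+b_\theta].\tag{10}$$

The origin is *conservative* if

$$\hat I_\theta(u)\le I_\theta(u)\quad\text{for all }\theta\in\mathcal T,\ u\in\mathbb R^n.\tag{11}$$

This is the requirement (14) of [1].

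## 4 Key Properties of Conservative Approximation

### 4.1 Pairwise Condition

Call a table *admissible* if, for all $\theta,\tau\in\mathcal T$,

$$\Lambda_\theta(\lambda_\tau-\lambda_\theta)\le b_\tau-b_\theta,\tag{12}$$

and equality holds in (12) only when

$$\nabla\Lambda_\theta(\lambda_\tau-\lambda_\theta)=m_\tau.\tag{13}$$

**Lemma 2:** An origin is conservative if and only if

$$\psi(\lambda)\ge b_\theta+\Lambda_\theta(\lambda-\lambda_\theta)\quad\text{for all }\theta,\lambda.\tag{14}$$

The table of a conservative origin is admissible.

*Proof:* The Legendre transform reverses order, and applying it twice recovers a finite convex function. This gives the first claim (cf. [2, Theorem 1]). Putting $\lambda=\lambda_\tau$ in (14) gives (12). If equality holds there, the difference of the two sides of (14) is minimal at $\lambda_\tau$. Its gradient then vanishes, which is (13). ∎

### 4.2 Rates and Calibration

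If $\tau$ is the true parameter, then $T_k\to m_\tau$ almost surely. The ratio $\hat P_k(\theta)/\hat P_k(\tau)$ therefore decays at the exponential rate

$$J(\tau,\theta)=a_\tau(m_\tau)-a_\theta(m_\tau).\tag{15}$$

These rates are linear in the table. With $\xi=\lambda_\tau-\lambda_\theta$, (12) gives

$$J(\tau,\theta)\le\xi'm_\tau-\Lambda_\theta(\xi)\le I_\theta(m_\tau).$$

For an admissible table, equality in (12) thus means precisely that the ideal rate is attained for that pair.

For independent data and $r=0$, (12) also makes

$$\frac{P(\theta)}{\hat P_k(\theta)}=\sum_\tau P(\tau)\,e^{k(a_\tau-a_\theta)(T_k)}$$

a nonnegative supermartingale under $S_\theta$, starting at one. By Ville's inequality, the probability that $\hat P_k(\theta)$ ever falls below $\varepsilon P(\theta)$ is at most $\varepsilon$. This is the prior–posterior ratio argument of [13].

## 5 Construction of the Origin

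We now prove the converse of Lemma 2. Away from the means, the origin will be a sum of tilted copies of the true distributions. Around each mean, its weight will sit at the vertices of a small simplex. These vertex weights reproduce the table exactly and make $\psi$ strongly curved near each $\lambda_\theta$.

### 5.1 Consequences of Admissibility

For fixed $s\in\mathcal X^r$ and $y\in\mathcal X^L$, put

$$z(y)=\frac{H(s,y)}{L},\qquad \mu_{\theta\tau}(y)=S_\theta(y)\,e^{L(a_\tau-a_\theta)(z(y))}.$$

**Lemma 3:** An admissible table has the following properties.

(a) If $m_\tau=m_\theta$, then $a_\tau=a_\theta$. Otherwise $a_\tau(m_\theta)<a_\theta(m_\theta)$.

(b) There is $v>0$ such that, for all $\theta,\tau$ and $\zeta\in\mathbb R^n$,

$$b_\theta+\Lambda_\theta(\lambda_\tau+\zeta-\lambda_\theta)\le b_\tau+\zeta'm_\tau+v|\zeta|^2.\tag{16}$$

(c) The total mass of $\mu_{\theta\tau}$ is bounded in $L$. For every $\rho>0$, its mass on $\{y:|z(y)-m_\tau|>\rho\}$ tends to zero as $L\to\infty$.

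*Proof:* (a) Put $\xi=\lambda_\tau-\lambda_\theta$. By (12),

$$a_\tau(m_\theta)-a_\theta(m_\theta)\le\xi'm_\theta-\Lambda_\theta(\xi)\le0.$$

If the left side is zero, strict convexity gives $\xi=0$, and so $a_\tau=a_\theta$. Then (12) is an equality, and (13) gives $m_\tau=m_\theta$. Conversely, if $m_\tau=m_\theta$, exchanging $\theta$ and $\tau$ shows that the left side is zero.

(b) The function $f(\zeta)=b_\theta+\Lambda_\theta(\xi+\zeta)-b_\tau-\zeta'm_\tau$ is smooth and Lipschitz. By admissibility, either $f(0)<0$, or $f(0)=0$ and $\nabla f(0)=0$. In both cases $f(\zeta)/|\zeta|^2$ is bounded above. There are only finitely many pairs $\theta,\tau$.

(c) By (3) and (16), for each fixed $\zeta$ there is a constant $C_\zeta$ with

$$\sum_y\mu_{\theta\tau}(y)\,e^{L\zeta'(z(y)-m_\tau)}\le C_\zeta\,e^{Lv|\zeta|^2}.$$

Taking $\zeta=0$ bounds the total mass. If $|z-m_\tau|>\rho$, some coordinate of $z-m_\tau$ exceeds $\rho/\sqrt n$ in modulus. Apply Markov's inequality with the $2n$ signed coordinate vectors $\zeta$ of length $\rho/(2v\sqrt n)$. The mass in question is at most a constant times $e^{-L\rho^2/(4vn)}$. ∎

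### 5.2 Interpolation

The next lemma constructs one entry of the matrix (6). Put $\sigma=|\mathcal X|^r$.

**Lemma 4:** Let the table be admissible, and let $v$ be as in (16). There is $\delta>0$ with the following property. For all sufficiently large $L$ and all $s,t\in\mathcal X^r$, there is a positive function $w$ on $G=\{y\in\mathcal X^L:e(s,y)=t\}$ such that

$$Z(\lambda)=\sum_{y\in G}w(y)\,e^{\lambda'H(s,y)}$$

satisfies, for every $\theta$,

$$Z(\lambda_\theta)=e^{Lb_\theta},\tag{17}$$

$$Z(\lambda_\theta+\zeta)\ge e^{L(b_\theta+\zeta'm_\theta+v|\zeta|^2)}\quad\text{if }|\zeta|\le\delta,\tag{18}$$

$$Z(\lambda)\ge c\sigma\,e^{Lb_\theta}\sum_{y\in G}S_\theta(y)\,e^{(\lambda-\lambda_\theta)'H(s,y)}\quad\text{if }\min_\tau|\lambda-\lambda_\tau|>\delta.\tag{19}$$

*Proof:* Let $\alpha,\beta$ range over a subset of $\mathcal T$ containing one representative of each distinct mean. By Lemma 3(a), it is enough to prove (17) and (18) for these representatives.

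*Step 1: the simplices.* Choose an $n$-simplex in $M$ with barycentre $m_\alpha$ and vertices $u_{\alpha0},\dots,u_{\alpha n}$. By Lemma 3(a), we can take it so small that

$$a_\beta(u_{\alpha j})<a_\alpha(u_{\alpha j})\quad\text{for all }j\text{ and all }\beta\ne\alpha.\tag{20}$$

Choose $\rho>0$ such that each simplex contains the ball of radius $3\rho$ about its barycentre.

Each $u_{\alpha j}$ is a convex combination of averages along periodic sequences. Concatenate pieces of those sequences in the corresponding proportions, and finish with $t$. This gives blocks $y_{\alpha j}\in G$ for which $z_{\alpha j}=z(y_{\alpha j})$ tends to $u_{\alpha j}$ as $L\to\infty$. Hence, for large $L$,

$$\max_j\ \zeta'(z_{\alpha j}-m_\alpha)\ge2\rho|\zeta|\quad\text{for all }\zeta.\tag{21}$$

*Step 2: the weights.* Call $y$ *far* if $|z(y)-m_\alpha|>\rho$ for every $\alpha$. Put

$$w(y)=\eta+c\sigma\,\mathbf 1\{y\text{ far}\}\sum_{\theta\in\mathcal T}S_\theta(y)e^{-La_\theta(z(y))}+\sum_{\alpha,j}q_{\alpha j}\,e^{-La_\alpha(z_{\alpha j})}\,\mathbf 1\{y=y_{\alpha j}\}.\tag{22}$$

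Here $\eta>0$ is so small that $\eta\sum_ye^{La_\alpha(z(y))}\le1/L$ for every $\alpha$. Write $V_\alpha(y)=w(y)e^{La_\alpha(z(y))}$. We determine the numbers $q_{\alpha j}$ from the square linear system

$$\sum_{y\in G}V_\alpha(y)\binom{1}{z(y)}=\binom{1}{m_\alpha}\quad\text{for all }\alpha.\tag{23}$$

The first two terms of (22) contribute $o(1)$ to (23), by Lemma 3(c) and the boundedness of $z$. For $\beta\ne\alpha$, the coefficient of $q_{\beta j}$ contains the factor $e^{L(a_\alpha-a_\beta)(z_{\beta j})}$, which tends to zero by (20). The system therefore converges to

$$\sum_jq_{\alpha j}\binom{1}{u_{\alpha j}}=\binom{1}{m_\alpha}\quad\text{for all }\alpha.$$

This limit is nonsingular, with solution $q_{\alpha j}=1/(n+1)$. For large $L$, (23) thus has a solution with all $q_{\alpha j}\ge q:=1/(2n+2)$. Then $w>0$, and $V_\alpha$ is a probability distribution under which $z$ has mean $m_\alpha$. This proves (17).

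*Step 3: proof of (18).* The function $e^x-1-x$ is nonnegative, and it is increasing for $x\ge0$. Also $V_\alpha(y_{\alpha j})\ge q$. With $x=2L\rho|\zeta|$, (21) and (23) give

$$Z(\lambda_\alpha+\zeta)\,e^{-L(b_\alpha+\zeta'm_\alpha)}=\sum_yV_\alpha(y)e^{L\zeta'(z(y)-m_\alpha)}\ge1+q(e^x-1-x).$$

There is $\kappa>0$, depending only on $q$, such that

$$\log\bigl(1+q(e^x-1-x)\bigr)\ge\kappa\min(x^2,x)\quad\text{for }x\ge0.$$

Indeed, the left side divided by $\min(x^2,x)$ is positive and continuous for $x>0$, with limits $q/2$ at zero and $1$ at infinity.

Put $\delta=2\kappa\rho/v$. Then $\kappa x\ge Lv|\zeta|^2$ for $|\zeta|\le\delta$. Moreover, $\kappa x^2\ge Lv|\zeta|^2$ once $L\ge v/(4\kappa\rho^2)$. This proves (18).

*Step 4: proof of (19).* The second term of (22) covers the far blocks on the right of (19). Every other block satisfies $|z(y)-m_\alpha|\le\rho$ for some $\alpha$. Fix $\alpha$ and put $\zeta=\lambda-\lambda_\alpha$. The contribution of these blocks is

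$$c\sigma\sum_{y\in G:\,|z(y)-m_\alpha|\le\rho}\mu_{\theta\alpha}(y)\,e^{L(b_\alpha+\zeta'z(y))}\le C\,e^{L(b_\alpha+\zeta'm_\alpha+\rho|\zeta|)}.$$

By Lemma 3(c), $C$ depends on neither $L$ nor $\lambda$. By (21), the terms of the last sum in (22) with this $\alpha$ contribute at least

$$q\,e^{L(b_\alpha+\zeta'm_\alpha+2\rho|\zeta|)}$$

to $Z(\lambda)$. Since $|\zeta|>\delta$, this is the larger quantity once $qe^{L\rho\delta}\ge C$. Summing over $\alpha$ proves (19). There are finitely many pairs $s,t$, so one threshold for $L$ serves for all. ∎

### 5.3 The Exact Condition

**Theorem 1:** Under the assumptions of Section 2, with $\mathcal T$ finite, the following properties of a table are equivalent.

(i) It is admissible, that is, it satisfies (12), with (13) in case of equality.

(ii) It is the table of a conservative origin of some block length.

(iii) For every sufficiently large $L$, it is the table of a conservative origin of block length $L$ whose eigenvectors $\varphi_{\lambda_\theta}$ are constant.

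*Proof:* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2. Assume (i). Let $w_{s,t}$ and $Z_{s,t}$ be given by Lemma 4, and put

$$O(s,y)=\sigma^{-1}w_{s,e(s,y)}(y).$$

Then $A_\lambda(s,t)=Z_{s,t}(\lambda)/\sigma$. By (17), all entries of the $\sigma\times\sigma$ matrix $A_{\lambda_\theta}$ equal $e^{Lb_\theta}/\sigma$. Hence $\psi(\lambda_\theta)=b_\theta$, and $\varphi_{\lambda_\theta}$ is constant.

The Perron root is monotone in the entries, so (18) gives

$$\psi(\lambda_\tau+\zeta)\ge b_\tau+\zeta'm_\tau+v|\zeta|^2\quad\text{for }|\zeta|\le\delta.\tag{24}$$

Equality holds at $\zeta=0$, whence $\nabla\psi(\lambda_\tau)=m_\tau$. Thus $O$ has the prescribed table.

It remains to verify (14). If $\lambda$ is within $\delta$ of some $\lambda_\tau$, then (14) follows from (24) and (16). Otherwise, split a sample of length $jL$ into blocks. Repeated use of (2), followed by (19), gives

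$$e^{jLb_\theta}\,\mathrm E_\theta e^{(\lambda-\lambda_\theta)'H_{jL}}\le\sum_{s,t}A_\lambda^j(s,t).$$

Take logarithms, divide by $jL$ and let $j\to\infty$. The result is (14). ∎

### 5.4 Existence and Optimal Design

**Corollary 1:** Under the same assumptions, conservative origins exist for all sufficiently large $L$. The tables of conservative origins form a dense subset of the closed convex set defined by (12).

*Proof:* Since each $\Lambda_\theta$ is smooth and Lipschitz, there is $v_0>0$ with $\Lambda_\theta(\xi)\le\xi'm_\theta+v_0|\xi|^2$ for all $\theta,\xi$. Consider the table

$$\lambda^\circ_\theta=\frac{m_\theta}{4v_0},\qquad b^\circ_\theta=\frac{|m_\theta|^2}{8v_0}.\tag{25}$$

It satisfies (12) with slack at least $|m_\tau-m_\theta|^2/(16v_0)$.

Take any table satisfying (12), and form a convex combination that gives positive weight to (25). By convexity, (12) is now strict whenever $m_\tau\ne m_\theta$. If $m_\tau=m_\theta$, adding (12) for the two orders of the pair forces $\lambda_\tau=\lambda_\theta$, by strict convexity. Then (13) holds. The combination is therefore admissible, and Theorem 1 applies. ∎

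Consequently, any continuous concave function of the rates (15) has the same supremum over all conservative origins as over the convex set (12). Examples are a weighted sum of the rates and the smallest rate among pairs with distinct means. For independent data and $r=0$, the constraints of this convex program are

$$\sum_xS_\theta(x)\exp\bigl((\lambda_\tau-\lambda_\theta)'h(x)-b_\tau+b_\theta\bigr)\le1.$$

Running (9) requires only the table. The origin itself never has to be computed.

## 6 Block Length and Real Parameters

In this section the data are independent and $r=0$. Thus $M$ is the convex hull of $h(\mathcal X)$.

### 6.1 The Need for Blocks

**Theorem 2:**

(a) If $M$ is a simplex, every finite positive model has a conservative origin with $L=1$.

(b) If $M$ is not a simplex, some positive model with two parameter values has no conservative origin with $L=1$.

(c) If $M$ is centrally symmetric with $K$ vertices, there is a positive model with $K/2$ parameter values for which every conservative origin has $L\ge\log_2K$.

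*Proof:* (a) We use Hoeffding's convexity argument [14]. Put $O(x)=1$ if $h(x)$ is a vertex, and $O(x)=\min_{\theta,x'}S_\theta(x')$ otherwise. We have $\hat S_\theta(x)=O(x)e^{a_\theta(h(x))}$, so $a_\theta\le0$ at the vertices and hence on $M$. Thus $\hat S_\theta(x)\le S_\theta(x)$ whenever $h(x)$ is not a vertex.

Write $e^{\xi'u}$ as an affine function plus a remainder that vanishes at the vertices. The remainder is nonpositive on $M$. The affine part has the same expectation under $\hat S_\theta$ and $S_\theta$, and the expectation of the remainder is at least as large under $\hat S_\theta$. This is (14).

For (b) and (c), let $u$ be a vertex, and choose $\xi$ so that $u$ is the only maximizer of the linear form $\xi'(\cdot)$ on $M$. Put $\lambda=\lambda_\theta+t\xi$ in (14) and let $t\to\infty$. Every conservative origin is seen to satisfy

$$\hat S_\theta(T_L=u)\ge S_\theta(h=u)^L.\tag{26}$$

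(b) The vertices are affinely dependent, so two different distributions $Q_1,Q_2$ on them have the same mean. Choose one symbol for each vertex, and put $S_i=(1-\varepsilon)Q_i+\varepsilon U$, where $U$ is uniform on $\mathcal X$. The means agree, so $\hat S_1=\hat S_2$. For $L=1$, summing (26) over the vertices gives

$$1\ge(1-\varepsilon)\sum_u\max\bigl(Q_1(u),Q_2(u)\bigr).$$

This is false for small $\varepsilon$.

(c) Use the same construction with one $Q_i$ for each pair of opposite vertices, uniform on that pair. All projections coincide, and (26) gives $K((1-\varepsilon)/2)^L\le1$. For small $\varepsilon$, this excludes every integer $L<\log_2K$. ∎

### 6.2 Compact Parameter Sets

Section 3 and Lemma 2 do not use the finiteness of $\mathcal T$. The converse needs a different construction, because the means are no longer separated.

**Theorem 3:** Let the data be independent and $r=0$. Let $\mathcal T$ be a compact metric space, let $S_\theta$ be positive and continuous in $\theta$, and let $\theta\mapsto m_\theta$ be one-to-one. A table satisfies (12) for all pairs if and only if it is a uniform limit of tables of conservative origins.

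*Proof:* Lemma 2 gives the "if" part. Suppose that (12) holds.

*Step 1: adjusting the table.* By compactness and convexity, there is $c_1>0$ such that $\Lambda_\theta(\xi)-\xi'm_\theta\ge c_1\min(|\xi|^2,|\xi|)$ for all $\theta,\xi$. Add (12) for the two orders of a pair. With $\xi=\lambda_\tau-\lambda_\theta$, we obtain

$$2c_1\min(|\xi|^2,|\xi|)\le\xi'(m_\tau-m_\theta).$$

Also $\xi'm_\theta\le b_\tau-b_\theta\le\xi'm_\tau$. Hence the table is continuous and bounded, and $|\lambda_\tau-\lambda_\theta|\le C|m_\tau-m_\theta|$ for a constant $C$.

Since $h$ is bounded, the constant $v_0$ in (25) can be chosen uniformly in $\theta$. After mixing in an arbitrarily small proportion of (25), we may assume that (12) has slack at least $c_2|m_\tau-m_\theta|^2$, with $c_2>0$.

*Step 2: the origin.* For $0<\varepsilon<1$, define a positive distribution on pairs by

$$B_\theta(x_1,x_2)=(1-\varepsilon)S_\theta(x_1)S_\theta(x_2)+\varepsilon S_\theta(x_1)\mathbf 1\{x_1=x_2\}.$$

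Half the cumulant generating function of $h(x_1)+h(x_2)$ under $B_\theta$ is

$$\Gamma_\theta(\xi)=\Lambda_\theta(\xi)+\tfrac12\log\bigl(1-\varepsilon+\varepsilon e^{\Lambda_\theta(2\xi)-2\Lambda_\theta(\xi)}\bigr).$$

The function $\Lambda_\theta(2\xi)-2\Lambda_\theta(\xi)$ increases along rays. Uniformly in $\theta$, it is bounded on $\mathbb R^n$ and comparable to $|\xi|^2$ on the unit ball. Therefore

$$c_3\,\varepsilon\min(|\xi|^2,1)\le\Gamma_\theta(\xi)-\Lambda_\theta(\xi)\le c_4\,\varepsilon|\xi|^2\tag{27}$$

with positive constants $c_3,c_4$. By Step 1, we can fix $\varepsilon$ so small that

$$\Gamma_\tau(\lambda_\theta-\lambda_\tau)<b_\theta-b_\tau\quad\text{whenever }\tau\ne\theta.\tag{28}$$

Let $\nu$ be a probability measure of full support on $\mathcal T$. For even $L$, let $B_\tau^{L/2}$ be the distribution of $L/2$ independent pairs, and put

$$O(y)=\int B_\tau^{L/2}(y)\,e^{-La_\tau(z(y))}\,\nu(d\tau).$$

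With $g_\tau(\lambda)=b_\tau+\Gamma_\tau(\lambda-\lambda_\tau)$, the corresponding function $\psi$ is

$$\psi_L(\lambda)=\frac1L\log\int e^{Lg_\tau(\lambda)}\,\nu(d\tau).$$

These convex functions converge locally uniformly to the strictly convex function $g=\max_\tau g_\tau$. By (28), the maximum at $\lambda_\theta$ is attained only by $\tau=\theta$. Thus $g(\lambda_\theta)=b_\theta$, and $\lambda_\theta$ is the unique minimizer of $g(\lambda)-\lambda'm_\theta$.

Take any sequence $\theta_L\to\theta$, and let $\nabla\psi_L(\lambda^L)=m_{\theta_L}$. Convexity gives $\lambda^L\to\lambda_\theta$ and $\psi_L(\lambda^L)\to b_\theta$. By compactness, the tables of the origins converge uniformly to the adjusted table.

*Step 3: verification of (14).* Along the same sequence, the probability measures $\nu_L(d\tau)\propto e^{Lg_\tau(\lambda^L)}\nu(d\tau)$ converge weakly to the point mass at $\theta$. Jensen's inequality gives

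$$\psi_L(\lambda^L+\xi)-\psi_L(\lambda^L)\ge F_L(\xi):=\int\bigl[g_\tau(\lambda^L+\xi)-g_\tau(\lambda^L)\bigr]\nu_L(d\tau).$$

Here $F_L(0)=0$ and $\nabla F_L(0)=m_{\theta_L}$.

The integrand is half the cumulant generating function of $B_\tau$ tilted by $\lambda^L-\lambda_\tau$. This positive distribution depends continuously on $(\tau,\lambda^L)$, and equals $B_\theta$ at $(\theta,\lambda_\theta)$. Two cumulant generating functions differ by at most the largest absolute log-ratio of the underlying probabilities. Hence $F_L-\Gamma_{\theta_L}\to0$ uniformly on $\mathbb R^n$. By continuity, its Hessian also tends to zero uniformly on the unit ball. Its value and gradient vanish at zero, so

$$|F_L(\xi)-\Gamma_{\theta_L}(\xi)|\le o(1)\min(|\xi|^2,1).$$

By (27), $F_L\ge\Lambda_{\theta_L}$ for large $L$, which gives (14) at $\theta_L$. If (14) failed for infinitely many $L$, a convergent subsequence of the offending parameters would contradict this. ∎

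## 7 Illustrative Examples

### 7.1 Binary Vectors

Let the data be independent, with $\mathcal X=\{0,1\}^n$, $n\ge2$, and $h(x)=x$. Every symbol is a vertex, so for $L=1$ inequality (26) forces $\hat S_\theta=S_\theta$. The scheme of [1] therefore applies only if the model already lies in an exponential family with statistic $h$. For $n=2$, it fails as soon as two sampling distributions have different odds ratios.

Now take

$$a_\theta(u)=\frac1n\sum_{i=1}^n\bigl[u_i\log m_{\theta,i}+(1-u_i)\log(1-m_{\theta,i})\bigr].$$

Then $e^{(a_\tau-a_\theta)(x)}$ is the geometric mean of the $n$ marginal likelihood ratios, and Hölder's inequality gives (12). Equality requires these ratios to coincide. They depend on different coordinates and $S_\theta$ is positive, so they must all equal one. In that case $m_\tau=m_\theta$ and (13) holds. By Theorem 1, this table comes from a conservative origin for every finite positive model.

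### 7.2 An Unbounded Gain

Let the data be independent, with $\mathcal X=\{-1,0,1\}$ and $h(x)=x$. For $0<\varepsilon\le1/10$, consider the following model and table.

| $\theta$ | $S_\theta$ | $\lambda_\theta$ | $b_\theta$ |
|---|---|---|---|
| $-$ | $[4\varepsilon,\ 1-5\varepsilon,\ \varepsilon]$ | $-\log2$ | $0$ |
| $+$ | $[\varepsilon,\ 1-5\varepsilon,\ 4\varepsilon]$ | $\log2$ | $0$ |
| $*$ | $[1/20,\ 1/20,\ 9/10]$ | $\log4$ | $\log(3/2)$ |

Since $S_+(x)=4^xS_-(x)$, both pairs formed from $+$ and $-$ satisfy (12) with equality, and they satisfy (13). The other inequalities are strict:

$$e^{\Lambda_+(\log2)}=e^{\Lambda_-(\log8)}=1+\tfrac72\varepsilon<\tfrac32,$$

$$e^{\Lambda_*(-\log2)}=\tfrac35<\tfrac23,\qquad e^{\Lambda_*(-\log8)}=\tfrac9{16}<\tfrac23.$$

The table is admissible. It gives $J(+,-)=J(-,+)=3\varepsilon\log4=D(S_+\|S_-)$, the rate of exact Bayesian estimation from uncompressed data. The other four rates exceed $0.18$.

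Compare any conservative origin with $L=1$. By (26), $\hat S_*(\pm1)\ge S_*(\pm1)$. The ratio $W(1)W(-1)/W(0)^2$ is constant along the family, so it is at least its value $18$ at $S_*$. This implies $W(0)\le1/(1+6\sqrt2)<1/9$. The member with mean $u$ therefore has variance $V(u)>8/9-u^2>3/4$ for $|u|\le3\varepsilon$. Hence

$$J(+,-)=\int_{-3\varepsilon}^{3\varepsilon}\frac{3\varepsilon-u}{V(u)}\,du\le24\varepsilon^2.$$

The tilts of $S_*$ obey the same variance bound. So the estimate also holds for any block length if the variance per symbol, $\psi''$, satisfies the covariance condition of [1]. The admissible table separates $+$ from $-$ faster by a factor of at least $(\log4)/(8\varepsilon)$, which is unbounded as $\varepsilon\to0$.

### 7.3 Two-State Markov Chains

Let $\mathcal X=\{0,1\}$ and $h(x)=x$. Let $p_\theta$ and $q_\theta$ be the probabilities of the transitions $0\to1$ and $1\to0$. Put $\xi=\lambda_\tau-\lambda_\theta$ and $\beta=b_\tau-b_\theta$. The characteristic polynomial of the tilted transition matrix shows that (12) is equivalent to

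$$e^\beta>1-p_\theta,\qquad (e^\beta-1+p_\theta)\bigl(e^\beta-(1-q_\theta)e^\xi\bigr)\ge p_\theta q_\theta e^\xi.$$

Take $(p_1,q_1)=(1/5,4/5)$, which gives independent data, and $(p_2,q_2)=(2/5,1/10)$. The table $\lambda_1=b_1=0$, $\lambda_2=\log3$, $b_2=\log(3/2)$ satisfies (12) strictly for both orders of the pair. By Theorem 1, it comes from a conservative approximation that stores only the number of ones.

## 8 Concluding Remarks

For the finite models of Section 2, the global requirement (11) restricts the estimator only through the pairwise conditions (12) and (13), provided that the block length is free. The search for an origin can therefore be replaced by a convex problem in the coefficients of the recursion.

We have not determined the shortest block length that realizes a given table. Theorem 2(c), applied to regular polygons with an even number of sides, shows that it cannot be bounded in terms of $n$ alone. For infinite parameter sets, our result covers only independent data with a single-symbol statistic and a one-to-one mean map. Continuous alphabets are not treated.
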